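# Degree-Constrained Survivable Network Design with Node Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the design of networks that tolerate edge failures when the nodes have both costs and degree bounds. The input is an undirected graph on $n$ nodes, a nonnegative cost and a degree bound $d(v)$ for each node $v$, and an edge-connectivity requirement of at most $r$ for each pair of nodes. For every fixed $\varepsilon>0$ we give a randomized algorithm that runs in expected polynomial time on feasible instances and meets all the requirements. Each node has degree at most
$$\min\{\lceil(1+\varepsilon)d(v)\rceil+3r,\ 2\lceil(1+\varepsilon)d(v)\rceil+2\},$$
and the cost is $O(r^2\log n)$ times that of a cheapest network obeying the bounds. A separate budget on edge costs is met within a factor $2+\varepsilon$. For fixed $r$, the node-cost ratio is optimal up to a constant unless P = NP. For every fixed $\delta>0$, the ratio drops to $O(r^{1+\delta}\log n)$ if the degrees may be exceeded by a constant factor depending on $\delta$.

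*Keywords:* Approximation algorithms, Survivable network design, Node costs, Degree bounds.

# 1 Introduction and Motivation

Much of the cost of a communication network may lie in its switches, and a switch has a limited number of ports. The network may also have to survive the failure of several lines. Together these considerations give a design problem with node costs, degree bounds and connectivity requirements.

Ravi, Marathe, Ravi, Rosenkrantz and Hunt [18] treated node costs and degree bounds together for one-connected networks. With $k$ terminals, their algorithm loses a factor $O(\log k)$ in both degree and cost. They asked for better ratios, and for an extension to higher connectivity without the triangle inequality.

For edge costs, iterative relaxation has since answered both questions [12, 13, 14]. That method needs a variable of large value in each extreme point of a linear program. Node costs encode set cover, where no such variable need exist. Greedy methods do handle node costs, but they work in logarithmically many phases, and each phase may use up the degree bounds again.

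We address both questions for node costs and arbitrary edge-connectivity requirements. We show that, once a random set of nodes has been bought, all other nodes can be paid for edge by edge. This costs only a factor $1+\varepsilon$ in the fractional degrees, so the guarantees for edge costs carry over almost unchanged.

Sections 2 and 3 state the problem and the results, and Section 4 reviews earlier work. Section 5 contains the algorithm and its analysis. Section 6 improves the dependence on $r$. Section 7 shows a limit of the relaxation, and Section 8 lists open questions.

# 2 Basic Definitions and Problem Formulations

Let $G=(V,E)$ be a simple undirected graph on $n$ nodes. Each node has a cost $c_v\ge0$ and an integer bound $d(v)\ge1$. Each edge has a cost $w_e\ge0$. Each pair of nodes has an integer requirement $r(s,t)\ge0$, and $r\ge1$ is the largest requirement. A set $R$ of *terminals* contains every node that has a positive requirement.

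A *survivable network* is a subgraph $H$ that contains $R$ and has $r(s,t)$ edge-disjoint paths between every pair $s,t$. It is *feasible* if $\deg_H(v)\le d(v)$ for all $v$. Its node cost is $c(H)$ and its edge cost is $w(H)$.

In the notation of [18], minimizing $c(H)$ over feasible networks is the problem (N-DEGREE, N-TOTAL-COST, SURVIVABLE NETWORK). An $(\alpha,\beta)$ approximation returns a survivable network with degrees at most $\alpha d(v)$ and node cost at most $\beta$ times this minimum.

We write $\delta(A)$ for the set of edges with exactly one end in $A$. The set $A$ *splits* a set $K$ if $K$ has members both inside and outside $A$. For vectors $x$ and $y$ we write $y(F)=\sum_{e\in F}y_e$, $c(x)=\sum_v c_vx_v$ and $w(y)=\sum_e w_ey_e$.

# 3 Summary of Results

## 3.1 Lower Bounds

1. Unless P = NP, the node-cost ratio is $\Omega(\log n)$, even for Steiner trees without degree bounds [10, 19].
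2. Unless P = NP, the degree bounds cannot always be met exactly, since Hamiltonian path is a special case.
3. No rounding of our relaxation has both a node-cost ratio $o(\sqrt n)$ and an additive degree error $o(\sqrt n)$ (Section 7).

## 3.2 Approximation Algorithms

**Theorem 3.1** *Fix $\varepsilon>0$. Suppose we are given an instance and a budget $W$ such that some feasible network has edge cost at most $W$. Let $OPT$ be the least node cost of such a network. A randomized algorithm finds, in expected polynomial time, a survivable network $H$ with*
$$\deg_H(v)\le\min\{\lceil(1+\varepsilon)d(v)\rceil+3r,\ 2\lceil(1+\varepsilon)d(v)\rceil+2\}\quad\text{for all }v,$$
$$c(H)=O(r^2\log n)\cdot OPT,\qquad w(H)\le(2+\varepsilon)W.$$

Only the running time is random; the guarantees always hold. Taking $w=0$ and $\varepsilon=1$ gives a $(6,O(r^2\log n))$ approximation. For generalized Steiner forests the degree is at most $\lceil(1+\varepsilon)d(v)\rceil+3$, compared with $O(d(v)\log k)$ in [18]. Our cost ratio in that case is $O(\log n)$ rather than $O(\log k)$. Section 5.8 extends the theorem to integer-valued proper functions.

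**Theorem 3.2** *For every fixed $\delta>0$, feasible instances of (N-DEGREE, N-TOTAL-COST, SURVIVABLE NETWORK) admit an $(O(1),O(r^{1+\delta}\log n))$ approximation in expected polynomial time. The hidden constants depend only on $\delta$.*

# 4 Related Work

For edge costs, Jain [8] gave a 2-approximation without degree bounds. Lau, Naor, Salavatipour and Singh [12] added degree bounds, and their guarantee was improved by Lau and Singh [13], Louis and Vishnoi [15], and Lau and Zhou [14]. We use the last of these algorithms as a subroutine.

For node costs without degree bounds, Klein and Ravi [10] gave a logarithmic approximation for one-connected networks. Nutov [17] obtained the ratio $O(r\log n)$ for survivable networks. He also gave evidence, by a reduction from densest $k$-subgraph, that the ratio must depend on $r$. Chekuri, Ene and Vakilian [4] obtained $O(r)$ in planar graphs. We know of no published guarantee that combines node costs, degree bounds and requirements above one in general graphs.

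Several of our ingredients come from earlier work. Koutsoutis, Lerner, Levin and Yu [11] sample nodes from a linear program, make them free, and then run an algorithm designed for edge costs. They treat Steiner trees and forests without degree bounds. Our algorithm has the same outline but needs a different analysis.

Spiders come from [10]. Our main structural tool is the reduction lemma of Chekuri and Korula [5], which extends a result of Hind and Oellermann. We use it as a form of hypergraph splitting-off (see [1]). Peeling off terminal sets with small boundary appears in work on packing Steiner forests; see [5] and its references. Extending legs down to the leaves of a tree follows Borchers and Du [2]. The deletions in Section 5.5 are in the spirit of the bridge lemma of Byrka et al. [3]. Combining cut counting with sampling is due to Karger [9].

# 5 Degree-Constrained Node-Weighted Survivable Networks

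## 5.1 High Level Description

The algorithm solves a linear program and buys each node with probability proportional to its value. It charges a scaled cost for each other node to all of its edges, and then solves the resulting problem with edge costs. We must show that this last problem has a cheap fractional solution with nearly the original degrees. The constructions that prove this occur only in the analysis and need not be efficient.

We first partition the terminals into *pieces* and decompose the linear programming solution into spiders. A spider is scaled up if its center is sampled and is dropped otherwise. This preserves any one cut with high probability, but there are too many cuts for a union bound. We therefore arrange that the spiders responsible for a cut depend only on how it splits each piece and on which edges of large value it contains.

We then build a low-degree subgraph $\Phi$ that connects each piece, and add it with a small weight. A cut containing many edges of $\Phi$ is covered by $\Phi$. For any other cut, its few edges in $\Phi$ determine how it splits the pieces, and a union bound applies. Since $\Phi$ has small weight, we can afford constant-factor losses in building it.

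## 5.2 The Algorithm and its Performance Guarantee

For an integer $\rho\ge1$, let $LP(\rho)$ be the following system in $x\in[0,1]^V$ and $y\in[0,1]^E$.

- $x_v=1$ for $v\in R$, and $y_e\le x_v$ whenever $v$ is an end of $e$.
- $y(\delta(v))\le d(v)x_v$ for all $v$.
- For all $s,t\in R$ there is an $s$–$t$ flow of value $r(s,t)$ that sends at most $y_e$ through each edge $e$ and at most $\rho x_v$ through each node $v\notin R$.

This system has polynomial size, and every feasible network gives a solution of $LP(r)$. We use the following theorem, whose cost guarantee is relative to the cut relaxation.

**Theorem 5.1 ([14])** *Let a graph have nonnegative edge lengths $\ell$, integer requirements $r(s,t)\le r$ and integer degree bounds $b(v)$. Suppose some $y\in[0,1]^E$ has $y(\delta(A))\ge r(s,t)$ for all $s\in A$, $t\notin A$, and $y(\delta(v))\le b(v)$ for all $v$. Then one can find in polynomial time a survivable network of length at most $2\ell(y)$ with degrees at most $\min\{b(v)+3r,\,2b(v)+2\}$.*

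Our rounding theorem has a slack parameter $g$, which exceeds 1 only in Section 6. From here through Section 5.7, all hidden constants are absolute, and $C_0,C_1$ are sufficiently large absolute constants.

**Theorem 5.2** *Let $\rho,g\in\{1,\dots,r\}$ and $0<\varepsilon\le1/10$, with $\varepsilon$ rational, and let $(x,y)$ be a rational solution of $LP(\rho)$. Put $b(v)=\lceil(1+C_1\varepsilon)d(v)\rceil$. In expected time polynomial in the input size and $1/\varepsilon$, the algorithm below finds a subgraph $H\supseteq R$ such that:*

1. *every pair $s,t$ is joined by at least $r(s,t)-g+1$ edge-disjoint paths;*
2. *$\deg_H(v)\le\min\{b(v)+3r,\,2b(v)+2\}$ for all $v$;*
3. *$w(H)\le(2+O(\varepsilon))\,w(y)$ and $c(H)=O\big(\varepsilon^{-5}(\rho r/g)\ln(n/\varepsilon)\big)\,c(x)$.*

ALGORITHM-SAMPLE-AND-ROUND:

1. Delete the nodes and edges of value zero. Scale $c$ and $w$ so that $c(x),w(y)\in\{0,1\}$.
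2. Set $\kappa=\lceil C_0\,\varepsilon^{-4}(\rho r/g)\ln(n/\varepsilon)\rceil$.
3. Put each node $v$ in $S$ independently with probability $\min\{1,2\kappa x_v\}$.
4. Give each edge the length $\ell_S(e)=w_e+(\varepsilon^2/\rho)\sum_{u\in e\setminus S}c_u$.
5. Apply Theorem 5.1 with lengths $\ell_S$, requirements $\max\{0,r(s,t)-g+1\}$ and bounds $b$.
6. If this yields a subgraph within the cost bounds of Theorem 5.2, output it. Otherwise return to Step 3.

Theorem 3.1 follows by minimizing $c(x)$ over $LP(r)$ subject to $w(y)\le W$, taking $g=1$, and rescaling $\varepsilon$.

We assume below that Step 1 has been carried out. If $c(x)=0$ or $w(y)=0$, the corresponding cost vanishes on the remaining graph, so its guarantee is automatic.

**Weighted families.** A *weighted family* is a finite list of objects $P$ with positive rational weights $z_P$. The *load* of an edge or node is the total weight of the members containing it. To replace a member by a random object means to list all outcomes, dividing its weight according to their probabilities.

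A *spider* is a tree with at most one designated node, its *center*, in which all other nodes have degree at most two. Our spiders may contain auxiliary nodes and edges besides those of $G$. The *transit* of a node is the total weight of the spiders that contain it other than as center.

To *sample* a family of spiders, draw independent Poisson variables $N_v$ of mean $\kappa x_v$ for $v\in V\setminus R$, and put
$$Z_P=\begin{cases}z_PN_v/(\kappa x_v)&\text{if $P$ has center $v\in V\setminus R$,}\\ z_P&\text{otherwise.}\end{cases}$$
Thus $\mathbb EZ_P=z_P$. We use the standard Chernoff bounds for $X=a_0+\sum_v a_vN_v$, where $a_0\ge0$ and $0\le a_v\le a$. For $0<\theta\le1$ and $\mu\ge\mathbb EX$,
$$\Pr[X<(1-\theta)\mathbb EX]\le e^{-\theta^2\mathbb EX/(2a)},\qquad \Pr[X>\mathbb EX+\theta\mu]\le e^{-\theta^2\mu/(3a)}.\tag{1}$$

## 5.3 Links and the Elimination of Terminals

A *link* over a node set $D$ is a connected graph, and its *feet* are its nodes in $D$. Given a weighted family of links, let $\partial(A)$ be the weight of those having feet both inside and outside $A$. Put
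$$\lambda(s,t)=\min\{\partial(A):s\in A,\ t\notin A\}.$$
Links with fewer than two feet do not affect $\partial$, and we discard them whenever they arise.

Let $\Gamma$ be a graph in which $D$ is an independent set. The *element connectivity* of $s,t\in D$ is the least number of nodes outside $D$ whose removal separates them.

**Theorem 5.3 ([5])** *For every edge of $\Gamma$ with both ends outside $D$, either deleting it or contracting it preserves the element connectivity of all pairs in $D$.*

**Lemma 5.4**

(a) *There is a weighted family $\mathcal L_1$ of links over $R$, all subgraphs of $G$, with $\lambda(s,t)\ge r(s,t)$ for all $s,t\in R$. Each edge $e$ has load at most $y_e$, and each $v\notin R$ has load at most $\rho x_v$.*

(b) *Given a weighted family of links over $D$ and a set $K\subseteq D$, there is a weighted family of groups of links with the following properties. The groups containing a link weigh at most as much as that link. The members of a group are connected through shared feet in $K$. If the feet of a group are its members' feet outside $K$, then $\lambda$ is unchanged on $D\setminus K$.*

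**Proof:** We first derive a weighted form of Theorem 5.3. Give each node $a\notin D$ of $\Gamma$ a positive rational capacity $u_a$, and let $M$ be a common denominator. Replace $a$ by $Mu_a$ twins. The element connectivity of a pair is now $M$ times the least capacity of a separator.

Apply Theorem 5.3 until no edge has both ends outside $D$. Each remaining node outside $D$ projects to a connected set of original nodes. Give this set weight $1/M$, and call its neighbors in $D$ its feet. The sets containing $a$ weigh at most $u_a$, and $\lambda(s,t)$ equals the least capacity of a separator.

For (a), let $\Gamma$ be $G$ with every edge subdivided, with capacities $y_e$ and $\rho x_v$, and let $D=R$. Add its feet to each connected set. Then remove the subdivision nodes that have fewer than two neighbors in the set. What remains corresponds to a connected subgraph of $G$.

For (b), let $\Gamma$ consist of $D\setminus K$ and one node for each link, with capacity equal to its weight. Join each link to its feet outside $K$, and join two links that share a foot in $K$. The least capacity of a separator of $s$ and $t$ is the original $\lambda(s,t)$. The connected sets are the required groups. □

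We refer to (b) as *eliminating* $K$.

## 5.4 A Spider Decomposition

We first decompose a single link.

**Lemma 5.5** *Let $h=\lceil1/\varepsilon\rceil+1$. Every link contains a weighted family of spiders in which each edge has load at most $1+\varepsilon$, and each node has transit at most $h$ and is the center of weight at most 1. For every partition of the feet into two nonempty parts, the spiders meeting both parts weigh at least 1.*

**Proof:** Attach a new leaf to each foot. Take a tree whose leaves are exactly the new leaves, and give it weight 1.

Suppose a current tree has a node of degree $m$, where $3\le m\le h$. Let $B_1,\dots,B_m$ be its branches at that node, each including the node. Replace the tree by the $m$ trees $B_i\cup B_{i+1}$, with indices taken cyclically, each with half its weight.

This preserves edge loads. It also preserves $\sum_Tz_T\min\{\deg_T(u),h\}$ for every node $u$, so this sum stays at most $h$. If the old tree has leaves in both parts of a partition, so do at least two new trees: either one branch has leaves in both parts, or the part changes at least twice around the cycle. The new trees have fewer leaves, so the process ends.

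A resulting tree that is a path is a spider without a center. Root every other tree at a leaf; each branching node then has at least $h$ children. For each branching node $v$, form a spider centered at $v$ with one leg through each child. Continue each leg to a leaf by choosing children uniformly at random. The spider of the topmost branching node also receives the path to the root.

By induction from the bottom, in every outcome the leaf sets of these spiders form a connected hypergraph on the leaves of the tree. This gives the claim about partitions.

The expected number of spiders using a given tree edge is at most $1+h^{-1}+h^{-2}+\cdots\le1+\varepsilon$. A spider that contains an original node $u$ other than as center uses the edge above $u$. The trees containing $u$ weigh at most $h/2$, so its transit is at most $(1+\varepsilon)h/2\le h$. The trees that branch at $u$ weigh at most 1. Removing the added leaves completes the proof. □

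Let $E_1=\{e:y_e\ge1-5\varepsilon\}$.

**Lemma 5.6** *There are a partition of $R$ into pieces and a weighted family $\mathcal P$ of spiders with the following properties.*

(a) *Any two terminals in one piece have $\lambda\ge\varepsilon/2$ in $\mathcal L_1$.*

(b) *Each $e\in E$ has load at most $(1+\varepsilon)y_e$. Each $v\notin R$ is the center of weight at most $\rho x_v$ and has transit $O(\rho x_v/\varepsilon)$.*

(c) *For every $A\subseteq V$ there is a subfamily $\mathcal P(A)$, each member of which contains an edge of $\delta(A)\setminus E_1$, such that*
$$z(\mathcal P(A))\ge r(s,t)-|E_1\cap\delta(A)|-\varepsilon\qquad\text{for all } s\in A,\ t\notin A.$$
*This subfamily depends only on $E_1\cap\delta(A)$ and on which pairs lying in a common piece are separated by $A$.*

**Proof:** Start with $D_1=R$ and $\mathcal L_1$. At stage $i$ we have a family $\mathcal L_i$ of links over $D_i$. Let the piece $K_i$ be a minimal nonempty subset of $D_i$ with $\partial(K_i)<\varepsilon$. It exists because $\partial(D_i)=0$.

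Call a link of $\mathcal L_i$ *inner* if all its feet lie in $K_i$. Apply Lemma 5.5 to each inner link, multiply the weights by that of the link, and put the spiders in $\mathcal P$.

Now eliminate $K_i$ from $\mathcal L_i$. In each group, replace every inner member by a complete graph of auxiliary *ghost edges* on its feet, and take the union of the members. These unions are connected. They form the family $\mathcal L_{i+1}$ over $D_{i+1}=D_i\setminus K_i$. Continue until no terminal remains.

For (a), partition $K_i$ into nonempty sets $B,B'$. Let $m$ be the weight of the links of $\mathcal L_i$ with feet in both. By minimality,
$$2\varepsilon\le\partial(B)+\partial(B')\le2m+\partial(K_i),$$
so $m>\varepsilon/2$. Hence $\lambda\ge\varepsilon/2$ within $K_i$ at stage $i$. The earlier eliminations did not change these values.

For (b), note that an inner link passes none of its edges of $G$ and none of its non-terminals to the next stage. The inner links of all stages therefore put total load at most $y_e$ on $e$, and at most $\rho x_v$ on $v$. Lemma 5.5 gives the claim.

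For (c), call a link *broken* if one of its ghost edges or one of its edges in $E_1$ has exactly one end in $A$. Let $\mathcal P(A)$ consist of the spiders that come from an unbroken inner link and contain feet of that link on both sides of $A$. Such a spider has an edge leaving $A$, and this edge must lie in $E\setminus E_1$. Every ghost edge joins two terminals of one piece, so $\mathcal P(A)$ depends only on the stated data.

Let $\beta_i$ be the weight of the broken links of $\mathcal L_i$. Let $\gamma_i$ be the weight of its unbroken inner links with feet on both sides of $A$. By Lemma 5.5, $z(\mathcal P(A))\ge\sum_i\gamma_i$.

A new link is broken only if its group contains a broken link or an inner link with feet on both sides. Hence
$$\beta_1\le|E_1\cap\delta(A)|,\qquad\beta_{i+1}\le\beta_i+\gamma_i.$$

Let $s\in A$ and $t\notin A$ have $r(s,t)\ge1$, and let $K_i$ be the first piece containing either of them. Since $\lambda(s,t)\ge1>\partial(K_i)$, it contains both. At stage $i$ we have $\partial(A\cap K_i)\ge r(s,t)$, and links that are not inner contribute less than $\varepsilon$ to this value. Therefore
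$$r(s,t)-\varepsilon\le\beta_i+\gamma_i\le|E_1\cap\delta(A)|+\sum_{j\le i}\gamma_j.\qquad\Box$$

## 5.5 A Procedure to Merge Clusters

We next prepare the construction of $\Phi$. Suppose that $R$ is partitioned into *clusters*, each either *live* or *dead*. Form $G^+$ from $G$ by adding a *hub* for each cluster, joined to the members of the cluster by auxiliary edges. A hub is live if its cluster is. Merging clusters identifies their hubs.

**Lemma 5.7** *Let a weighted family of forests in $G^+$ be given. Suppose that there is a live hub, and that each live hub is connected to another live hub in forests of total weight at least $\tau>0$. Then we can choose a set $U$ of at least two live hubs and take spiders from each forest $T$, giving them the weight of $T$. We can then merge $U$ and replace $T$ by a random forest $T'$, made of edges of $T$, so that the following hold.*

(i) *The leaves of each spider lie in $U$, and the spider contains no other live hub. Spiders taken from one forest share only leaves.*

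(ii) *For every partition of $U$ into $p$ parts,*
$$\sum_Pz_P\,(\text{number of parts met by }P-1)\ge\tau(p-1)/5.$$

(iii) *Previously live hubs that are connected in $T$ after the merge are connected in $T'$.*

(iv) *Each edge of a spider taken from $T$ is absent from $T'$ with probability at least $1/3$. For each node $u\in V$ of that spider other than its center, $\min\{\deg(u),3\}$ decreases with probability at least $1/3$.*

**Proof:** Repeatedly prune leaves and isolated nodes that are not live hubs. Then cut each forest at its live hubs. This gives edge-disjoint *components*, which are trees whose live hubs are exactly their leaves. A *segment* of a component is a maximal path whose interior nodes have degree two. It is *pendant* if it ends at a leaf.

We choose candidate spiders in each component. A component that is a path is itself a candidate, without a center. In any other component, divide the branching nodes into three types:

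- Type A nodes have at least two pendant segments.
- Type B nodes have degree three and exactly one pendant segment.
- Type C nodes are the rest, and have at least three non-pendant segments.

Each type A node is the center of a candidate consisting of its pendant segments. In the tree formed by the branching nodes, the type B nodes lie on paths. Pair consecutive nodes along each such path, leaving at most one unpaired. Each pair gives a candidate without a center, consisting of its two pendant segments and the segment between them.

Call the number of leaves of a candidate, minus one, its *gain*. Let $n_A,n_B,n_C$ count the three types. Let $\pi$ count the pairs, and let $\gamma\ge n_A$ be the total gain of the type A candidates.

The leaves of the tree of branching nodes have type A, so $n_C\le n_A$. There are at most $n_A+n_C$ maximal paths of type B nodes, so $n_B\le2\pi+n_A+n_C$. The number of leaves of the component is thus at most
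$$(\gamma+n_A)+n_B+n_C\le\gamma+4n_A+2\pi\le5(\gamma+\pi).$$
Hence, in every component, the total gain is at least one fifth of the number of leaves.

For a set $X$ of live hubs put $I(X)=\sum_Pz_P\max\{0,|P\cap X|-1\}$, summed over all candidates. If there are $q\ge2$ live hubs, the set of all of them has $I\ge\tau q/5$. Let $U$ be minimal subject to $|U|\ge2$ and $I(U)\ge\tau(|U|-1)/5$.

Discard the candidates with fewer than two leaves in $U$. From the others, keep only the legs leading to $U$. This gives (i). If $U_1,\dots,U_p$ partition $U$ and $p\ge2$, then $I(U_j)\le\tau(|U_j|-1)/5$ for every $j$. The left side of (ii) equals $I(U)-\sum_jI(U_j)$, which gives (ii).

Finally, merge $U$ and delete segments as follows:

- From a type A spider, delete all legs but a uniformly random one.
- From a type B spider, delete a uniformly random one of its three segments.
- Delete a spider that is a whole path component.

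Each deleted segment lies on a cycle through the merged hub whose other edges are kept. Let $T'$ be a spanning forest of what remains. Then (iii) holds. Every spider edge is deleted with probability at least $1/3$. Every node of $V$ on a spider, other than its center, has degree at most three in the pruned forest. This gives (iv). □

Call one application of the lemma a *round*. For $u\in V$ let $\psi(u)=\sum_Tz_T\min\{\deg_T(u),3\}$. By (i) and (iv), a round lowers the load of an edge by at least one third of the load that the round's spiders put on it. It lowers $\psi(u)$ by at least one third of their transit at $u$. We record the consequence.

**Proposition 5.8** *Consider a sequence of rounds, possibly mixed with steps that increase neither edge loads nor $\psi$. The total load of the spiders on an edge of $G$ is at most 3 times its initial load. Their total transit at a node of $G$ is at most 9 times its initial load.* □

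## 5.6 Connecting the Pieces

**Lemma 5.9** *There is a weighted family $\mathcal Q$ of spiders in which each $e\in E$ has load $O(y_e/\varepsilon)$ and each $v\in V\setminus R$ has transit $O(\rho x_v/\varepsilon)$, with the following property. Sample $\mathcal Q$ and put $y^0_e=\sum_{P\ni e}Z_P$. With probability at least $1-\varepsilon/20$, we have $y^0(\delta(A))\ge1/100$ for every $A$ that splits a piece, and $y^0(\delta(u))\le36d(u)/\varepsilon$ for every node $u$.*

The proof makes two passes. The first decides which paths must be used together. Its spiders cannot be sampled directly, because one center may send legs through the same node in many rounds. The second pass removes this difficulty. Put $m_v=2\rho x_v/\varepsilon$ for $v\in V\setminus R$.

**The first pass.** Start with live singleton clusters. Multiply the weights of $\mathcal L_1$ by $2/\varepsilon$. Add to each link the auxiliary edges at its feet, and take a spanning tree. Regard these trees as links over the live hubs. Repeat the following until no cluster is live.

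- If some live hub $a$ has $\partial(\{a\})<1$, declare it dead and eliminate $\{a\}$. Replace each group by a spanning tree of its union.
- Otherwise perform a round with $\tau=1$, and declare the merged cluster live. By Lemma 5.7(iii), the live hubs of each new forest lie in one tree. Keep that tree.

If two terminals of one piece lie in different clusters, then both clusters are live and their hubs have $\lambda\ge1$. This holds initially by Lemma 5.6(a). Such a hub cannot be declared dead, eliminations preserve $\lambda$, and rounds do not decrease it. Hence each piece lies within one final cluster. Call the final clusters *blocks*.

Eliminations increase neither loads nor $\psi$, because $\min\{\cdot,3\}$ is subadditive. By Proposition 5.8, the spiders of this pass put load at most $6y_e/\varepsilon$ on $e$ and have transit at most $9m_v$ at $v\notin R$. In any single round, those centered at $v$ weigh at most $m_v$.

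**Bundles.** Fix $v\in V\setminus R$. For each round, assign the spiders centered at $v$ to disjoint subintervals of $[0,m_v]$, with lengths equal to their weights. The endpoints from all rounds divide $[0,m_v]$ into smaller intervals. For each of these, form a *bundle* from the edges of $G$ in all spiders covering it. The weight of the bundle is the length of the interval. Each spider without a center in $V\setminus R$ gives a bundle by itself, with its own weight.

The bundles put load at most $6y_e/\varepsilon$ on $e$ and at most $10m_v$ on $v\notin R$. Also, distinct spiders of one round never contribute to the same bundle.

**The second pass.** Start again from singleton clusters. A cluster is now live if and only if it is not a union of blocks. For a bundle $B$, let $B^+$ consist of $B$ and all auxiliary edges of the current $G^+$. Start with a spanning forest of each $B^+$, having the weight of $B$. Perform rounds with $\tau=1/5$ while a live cluster exists. There are no eliminations.

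By Lemma 5.7(iii), each forest descended from $B$ connects the same pairs of live hubs as $B^+$ does. The next claim therefore shows that a round is always possible.

**Claim 5.10** *If $C$ is a live cluster of the second pass, then the bundles $B$ for which $B^+$ connects its hub to another live hub weigh at least $1/5$.*

**Proof:** The set $C$ splits a block. Consider the earliest round of the first pass whose merged cluster is split by $C$. No cluster existing before that round is split by $C$. By Lemma 5.7(ii), spiders of that round of total weight at least $1/5$ join the hub of a cluster inside $C$ to the hub of a cluster outside $C$. It suffices to treat a bundle $B$ to which such a spider contributes.

Take the path between the two hubs in the spider. Its interior hubs were dead, so they belong to blocks, and $C$ does not split those blocks. Removing all hubs leaves paths in $B$, possibly of length zero, from terminals $s_j$ to terminals $t_j$ for $j=1,\dots,p$. They satisfy:

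- $s_1\in C$ and $t_p\notin C$, and these two lie in one block;
- for $j<p$, the terminals $t_j$ and $s_{j+1}$ lie in one block and on the same side of $C$.

Let $j$ be the last index with $s_j\in C$. Then none of $t_j,\dots,t_p$ lies in $C$, and $B^+$ connects the hub of $C$ to $t_j$. If $i<p$ and the current cluster of $t_i$ is dead, that cluster contains $s_{i+1}$, so $B^+$ connects $t_i$ to $t_{i+1}$. The cluster of $t_p$ is live, since it omits $s_1$. Thus $B^+$ reaches a live hub other than that of $C$. □

Let $\mathcal Q$ consist of the spiders of the second pass. By Proposition 5.8, they put load at most $18y_e/\varepsilon$ on $e$ and have transit at most $90m_v$ at $v\notin R$. It remains to analyze the sample.

**Degrees.** Forests are never combined in the second pass. We may therefore apply Proposition 5.8 to the descendants of just those bundles that contain a given $v\notin R$. It shows that, for each node $u\ne v$ of $G$, the spiders centered at $v$ that contain $u$ weigh at most $90m_v$.

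The coefficient of $N_v$ in $y^0(\delta(u))$ is thus at most $180m_v/(\kappa x_v)=360\rho/(\varepsilon\kappa)$ for $v\ne u$. For $v=u$ it is at most $18d(u)/(\varepsilon\kappa)$, since $y(\delta(u))\le d(u)x_u$. The mean is at most $18d(u)/\varepsilon$. By (1),
$$\Pr[y^0(\delta(u))>36d(u)/\varepsilon]\le e^{-\kappa/(60\rho)}.\tag{2}$$

**Cuts.** Fix a round of the second pass, with hub set $U$. Put $\eta=20\rho/(\varepsilon\kappa)$. The spiders of this round centered at $v$ weigh at most $10m_v=\eta\kappa x_v$. Call the round *bad* if, for some partition of $U$ into two nonempty parts, its spiders meeting both parts have total $Z$-weight below $1/100$.

Consider a second experiment. For each $v\notin R$, make $N_v$ independent trials. A trial picks at most one spider of the round centered at $v$, choosing $P$ with probability $z_P/(2\eta\kappa x_v)$. These probabilities sum to at most $1/2$. Pick each remaining spider of the round an independent Poisson number of times, with mean $z_P/(2\eta)$.

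Unconditionally, every spider is then picked a Poisson number of times with mean $z_P/(2\eta)$, independently of the others. Let the picks arrive during a unit of time, and let $p$ be the current number of components they form on $U$. By Lemma 5.7(ii), $p$ falls at expected rate at least $(p-1)/(50\eta)$. Hence $U$ remains disconnected with probability at most $ne^{-1/(50\eta)}$.

Now condition on values $N_v$ that make the round bad, and fix a witnessing partition. Since $1-a\ge4^{-a}$ for $0\le a\le1/2$, no picked spider meets both parts with probability at least $2^{-1/(100\eta)}$. Therefore
$$\Pr[\text{the round is bad}]\le2^{1/(100\eta)}\,ne^{-1/(50\eta)}\le ne^{-\varepsilon\kappa/(2000\rho)}.\tag{3}$$

There are $n$ nodes and fewer than $n$ rounds. By the choice of $\kappa$, the events in (2) and (3) have total probability at most $\varepsilon/20$.

Suppose that no round is bad and that $A$ splits a piece. Every piece lies within a final cluster of the second pass, so some round is the first whose merged cluster is split by $A$. Place each hub present before that round on the side of its cluster. Then no auxiliary edge crosses the cut. Every spider meeting both sides of $U$ thus contains an edge of $\delta(A)$, and $y^0(\delta(A))\ge1/100$. This proves Lemma 5.9. □

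## 5.7 A Cut-Counting Argument

We now prove Theorem 5.2 by showing that each execution of Steps 3–6 succeeds with probability at least $\varepsilon/4$.

Sample $\mathcal P$ with variables $N_v$, and independently sample $\mathcal Q$ with variables $N'_v$. Since $\Pr[N_v+N'_v>0]\le\min\{1,2\kappa x_v\}$, we may couple these with Step 3 so that $S$ contains every $v$ with $N_v+N'_v>0$. The set $S$ also contains $R$ and the ends of all edges in $E_1$, since these nodes have $x_v\ge1/2$.

Suppose the conclusion of Lemma 5.9 holds, and put $S'=R\cup\{v:N'_v>0\}$. Apply Theorem 5.1 to the vector $\min\{1,100y^0\}$, with lengths $\ell_{S'}$ and requirement 1 within each piece. We obtain a subgraph $\Phi$ that connects each piece and satisfies
$$\deg_\Phi(u)=O(d(u)/\varepsilon),\qquad \ell_S(\Phi)\le\ell_{S'}(\Phi)\le200\,\ell_{S'}(y^0).$$
The subgraph $\Phi$ depends only on the variables $N'_v$.

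Put $X_e=\sum_{P\in\mathcal P,\,P\ni e}Z_P$, and define
$$y'_e=\begin{cases}1&\text{if }e\in E_1,\\ (1-\varepsilon)^{-2}X_e+\varepsilon^2\,\mathbf 1[e\in\Phi]&\text{otherwise.}\end{cases}$$
We show that $y'$ is likely to be a cheap fractional solution for Step 5.

**Claim 5.11** *For any fixed $\Phi$ connecting each piece, the following all hold with probability at least $1-\varepsilon/20$.*

1. *$X_e\le(1+\varepsilon)y_e+\varepsilon$ for all $e\notin E_1$.*
2. *$X(\delta(u)\setminus E_1)\le(1+\varepsilon)\,y(\delta(u)\setminus E_1)+2\varepsilon d(u)$ for all $u$.*
3. *$Z(\mathcal P(A))\ge(1-\varepsilon)\,z(\mathcal P(A))$ for all $A$ with $|(E_1\cup\Phi)\cap\delta(A)|\le2r/\varepsilon^2$ and $z(\mathcal P(A))\ge g/2$.*

**Proof:** We use (1) and Lemma 5.6(b). In item 1 the coefficients are at most $\rho/\kappa$, and we take $\mu=1$. In item 2 the coefficient of $N_v$ is at most $2\rho/\kappa$ for $v\ne u$, and at most $2d(u)/\kappa$ for $v=u$. Here we take $\mu=2d(u)$. Each inequality in these two items fails with probability at most $e^{-\varepsilon^2\kappa/(3\rho)}$.

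For item 3, two terminals of a piece are separated by $A$ exactly when a fixed path between them in $\Phi$ has an odd number of edges in $\delta(A)$. By Lemma 5.6(c), the edge set $(E_1\cup\Phi)\cap\delta(A)$ therefore determines $\mathcal P(A)$. So at most $n^{4r/\varepsilon^2}$ subfamilies occur. The coefficients are at most $\rho/\kappa$, and each subfamily fails with probability at most $e^{-\varepsilon^2g\kappa/(4\rho)}$. The claim follows by a union bound and the choice of $\kappa$. □

Assume that the three items hold.

*Capacities.* For $e\notin E_1$, item 1 gives $X_e\le1-3\varepsilon\le(1-\varepsilon)^3$. Hence $y'_e\le1-\varepsilon+\varepsilon^2\le1$.

*Degrees.* On $E_1$ we have $y'_e\le(1+10\varepsilon)y_e$. The subgraph $\Phi$ contributes $O(\varepsilon d(u))$ at $u$. With item 2, this gives $y'(\delta(u))\le(1+O(\varepsilon))d(u)\le b(u)$.

*Cuts.* Let $s\in A$ and $t\notin A$, and put $\Delta=r(s,t)-|E_1\cap\delta(A)|$. If $\Delta<g$, the edges of $E_1$ give $y'(\delta(A))\ge r(s,t)-g+1$. If $\delta(A)$ has at least $r/\varepsilon^2$ edges of $\Phi\setminus E_1$, those edges give $y'(\delta(A))\ge r$. Otherwise $|(E_1\cup\Phi)\cap\delta(A)|\le2r/\varepsilon^2$, and
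$$z(\mathcal P(A))\ge\Delta-\varepsilon\ge(1-\varepsilon)\Delta\ge g/2.$$
Each spider of $\mathcal P(A)$ has an edge in $\delta(A)\setminus E_1$. By item 3,
$$y'(\delta(A))\ge|E_1\cap\delta(A)|+(1-\varepsilon)^{-2}Z(\mathcal P(A))\ge r(s,t).$$

*Cost.* If a spider of $\mathcal P$ has $Z_P>0$ and a center in $V$, that center lies in $S$. Hence the node-cost part of $\ell_S(X)$ comes only from transit, with at most two edges per node and spider. By Lemma 5.6(b), its expectation is at most
$$\frac{2\varepsilon^2}{\rho}\sum_vc_v\cdot O(\rho x_v/\varepsilon)=O(\varepsilon).$$
The same argument with Lemma 5.9 gives $\mathbb E\,\ell_{S'}(y^0)=O(1/\varepsilon)$. Define
$$Y=\sum_{e\in E_1}w_e+(1-\varepsilon)^{-2}\sum_{e\notin E_1}\ell_S(e)X_e+200\,\varepsilon^2\,\ell_{S'}(y^0).$$
Then $\mathbb EY\le1+O(\varepsilon)$, and $\ell_S(y')\le Y$ whenever $\Phi$ is defined.

By Markov's inequality, $Y\le(1+\varepsilon)\mathbb EY$ with probability at least $\varepsilon/2$. Also $c(S)\le40\kappa/\varepsilon$ except with probability $\varepsilon/20$. Thus these two bounds, Lemma 5.9 and Claim 5.11 hold together with probability at least $\varepsilon/2-3\varepsilon/20\ge\varepsilon/4$.

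In that event, Step 5 returns a subgraph $H$ with the required connectivity and degrees, and with $\ell_S(H)\le2+O(\varepsilon)$. In particular $w(H)\le2+O(\varepsilon)$. After isolated non-terminals are dropped, each node of $H$ outside $S$ is an end of an edge of $H$. These nodes therefore cost $O(\rho/\varepsilon^2)$ in total, and $c(H)=O(\kappa/\varepsilon)$. This proves Theorem 5.2, and with it Theorem 3.1. □

## 5.8 Extension to Proper Function Cut Covers

A function $f:2^V\to\mathbb Z_{\ge0}$ is *proper* if $f(\emptyset)=0$, $f(A)=f(V\setminus A)$, and $f(A\cup B)\le\max\{f(A),f(B)\}$ for disjoint $A,B$. A subgraph *covers* $f$ if it has at least $f(A)$ edges in every cut $\delta(A)$.

**Theorem 5.12** *Theorem 3.1 holds for covers of a nonzero proper function $f$ given by an oracle, with $r=\max_Af(A)$.*

**Proof:** We use the standard reduction through Gomory–Hu trees [6]. Let $R=\{v:f(\{v\})>0\}$. Properness gives $f(A)=f(A\cap R)$ and $r=\max_vf(\{v\})$.

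For $A\subseteq R$, let $\varphi(A)$ be the maximum flow from $A$ to $R\setminus A$ under the capacities of $LP(r)$. Replace the flow constraints by $\varphi(A)\ge f(A)$ for all $A\subseteq R$. By Menger's theorem this is a relaxation.

The function $\varphi$ is symmetric and submodular, so it has a Gomory–Hu tree on $R$, computable in polynomial time [7]. For a tree edge $st$, let $A_{st}$ be one of its sides. Then $\varphi(A_{st})$ is the maximum $s$–$t$ flow.

Every nonempty proper subset $A$ of $R$ satisfies $f(A)\le f(A_{st})$ for some tree edge $st$ leaving $A$. To see this, delete the tree edges leaving $A$. The set $A$ is a union of the resulting components, and the complement of each component is a disjoint union of sides of deleted edges.

It therefore suffices to check the constraints for the sets $A_{st}$. If one fails, a minimum cut gives a violated linear inequality, so the ellipsoid method solves the relaxation. For the optimal solution, put $r(s,t)=f(A_{st})$ on the tree edges and zero elsewhere. The solution satisfies $LP(r)$, and every network meeting these requirements covers $f$. Now apply Theorem 5.2. □

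# 6 A Nearly Linear Dependence on the Requirement

The factor $r^2$ is the value of $\rho r/g$ when all the connectivity is built at once. Building it in a constant number of steps lets us keep $\rho/g$ small.

**Proof of Theorem 3.2:** Let $q=\lceil1/\delta\rceil$ and $g_j=\lceil r^{1-j/q}\rceil$ for $0\le j\le q$. Let $H^*$ be an optimal network, and let $H_0$ consist of the terminals. We construct $H_1,\dots,H_q$ so that $H_j$ has at least $r(s,t)-g_j+1$ edge-disjoint paths for every pair.

In step $j$, declare all nodes of $H_{j-1}$ to be terminals of cost zero. Use the degree bounds $d(v)+\deg_{H_{j-1}}(v)$, and put $w=0$ and $\rho=g_{j-1}$.

The graph $H_{j-1}\cup H^*$ gives a solution of $LP(\rho)$. Indeed, start with an integral $s$–$t$ flow of value $\max\{0,r(s,t)-\rho\}$ in $H_{j-1}$. Raise it to $r(s,t)$ along at most $\rho$ simple augmenting paths in the union. At most $\rho$ units then pass through any node outside $H_{j-1}$.

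Minimize $c(x)$ over $LP(\rho)$, and apply Theorem 5.2 with $g=g_j$ and $\varepsilon=1/10$ to obtain $H_j$. Since $g_{j-1}/g_j\le2r^{1/q}$, the new nodes cost $O(r^{1+1/q}\log n)\,c(H^*)$. Also $\deg_{H_j}(v)=O(d(v)+\deg_{H_{j-1}}(v))$. As $q$ is constant and $g_q=1$, the network $H_q$ has the required properties. □

# 7 A Limit of the Relaxation

**Proposition 7.1** *For every integer $p\ge2$ there is a feasible Steiner tree instance on $p^2+2$ nodes with the following properties. The relaxation $LP(1)$ has a solution of cost $1/p$. Every Steiner tree of cost less than 1 exceeds some degree bound by $p$.*

**Proof:** Take $p^2$ terminals of cost 0 and bound 1, each adjacent to two further nodes $u$ and $v$. Put $c_u=0$, $d(u)=p^2-p$, $c_v=1$ and $d(v)=p^2$. The star at $v$ is feasible.

Set $x_u=1$ and $x_v=1/p$. Give the edges at $u$ the value $1-1/p$, and the edges at $v$ the value $1/p$. This solves $LP(1)$ at cost $1/p$. A tree of cost less than 1 avoids $v$, and so has degree $p^2$ at $u$. □

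# 8 Concluding Remarks

For bounded edge-connectivity requirements, we have obtained the optimal order of approximation for node costs. At the same time we keep the degree and edge-cost guarantees of [14], up to a factor $1+\varepsilon$ and rounding.

Three questions remain open here. Can the degree bound be made $d(v)+O(r)$? By Proposition 7.1, rounding our relaxation cannot achieve this with a logarithmic cost ratio. Can the cost ratio of Theorem 3.1 be lowered to $O(r\log k)$, where $k$ is the number of terminals? Does the method extend to element and node connectivity, for which node-weighted algorithms without degree bounds are known [16]?
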